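\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Quadratic Law for the Service Capacity of Segmented Erasure Coded Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded storage system can serve a popular file faster than the node holding it can, by passing the excess requests to repair groups. We ask how much redundancy this takes in a large library when the popular files are not known in advance. Each of $K$ files is cut into segments that are stored and requested separately. The designer chooses the number of segments, and every node has the size of one segment and unit service rate. We allow all systematic codes, linear or not, and prove two results. 1) For an integer $t\ge2$, an XOR code whose redundancy equals $(t-1)^2$ files serves every demand of total rate at most $t$, however large $K$ is. If $t=o(\log K)$, every systematic code needs redundancy $(1-o(1))(t-1)^2$. 2) Consider any permutation-invariant set of demands in which at most $s$ files have rates in $(1,t]$ and all others have rates at most $1/2$. For $K\ge se^{3t}$, we determine its minimum redundancy up to absolute constant factors, by a formula that does not involve $K$. For $s$ files at rate $t\ge2$ the answer is $\Theta(st^2)$. Our codes use many segments. Without segmentation, the redundancy needed for total rate $3$ is already unbounded in $K$.
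\end{abstract}

\section{Introduction}
\label{sec:intro}

The parity nodes of a storage system can carry traffic as well as protect data. When a file is requested faster than its own node can respond, it can be decoded from parities and from files that are in low demand. Akta\c{s} et al.~\cite{Aktas17} captured this effect by the \emph{service capacity region}, the set of request rate vectors that a system can sustain. They studied it for maximum distance separable (MDS), Simplex and hybrid codes, and asked which codes make it largest. An equivalent task is to cover a prescribed region with the least redundancy~\cite{Aktas21,Kazemi20,Kilic24}. For linear codes, this task has been solved for two files and a natural class of regions~\cite{Kazemi20}. For more files, the cited works give integer programs and bounds.

The codes of~\cite{Aktas17} are costly when the number of files $K$ is large. Suppose that any one file may be requested at three times the service rate of a node. Replication, MDS codes and their hybrids then need at least $K$ extra nodes, and the Simplex code has $2^K-1$ nodes. Linear batch and private information retrieval codes~\cite{Ishai04,Fazeli15} need order $\sqrt K$ extra nodes~\cite{Rao16}. Hamming codes need about $\log_2K$~\cite{Ly25b,Choudhary25}. In every case, the cost of absorbing one hot file grows with the library.

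In this paper, we show that this growth disappears for segmented content, and we find what remains. A long video, for instance, is stored as many segments that viewers fetch one at a time. When the video becomes popular, all its segments become popular together. The same model describes $K$ tenants, each with many objects that surge together. The number of segments acts as a block length. Coding the segments in separate stripes gives back the codes and regions of~\cite{Aktas17}, while coding them jointly can do much better.

We measure redundancy in files, measure rates in units of the service rate of a node, and consider systematic codes with any number of segments. Our first result concerns the region $\lambda_1+\dots+\lambda_K\le t$, which has the shape achieved by Simplex codes. For an integer $t\ge2$, redundancy
\[
(t-1)^2
\]
suffices for every $K$, and this is asymptotically optimal when $t=o(\log K)$ (Theorem~\ref{thm:simplex}). Thus the cost of a surge is the square of the excess rate.

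Our second result allows several hot files with unequal rates. Let $\cD$ be a permutation-invariant set of demands in which at most $s$ files have rates in $(1,t]$ and the rest have rates at most $1/2$. Let $n_k(\lambda)$ count the files whose rate exceeds $k$. If $K\ge se^{3t}$, the minimum redundancy is within absolute constant factors of
\[
\max\Big(\sum_{k\ge1}\sqrt{\E\,n_k(\lambda)}\Big)^2,
\]
where the maximum is over random demands $\lambda\in\cD$ (Theorem~\ref{thm:general}). In both results, the constructions use only XORs, and the lower bounds hold for nonlinear codes over any finite alphabet.

The closest earlier work that we know is in graph theory. If $t=3$ and every segment is served through the two parities that contain it, the code is a graph whose edges split into induced matchings, that is, a Ruzsa--Szemer\'edi graph~\cite{Ruzsa78}. For these codes, the value $(t-1)^2=4$ is the known threshold of Fox, Huang and Sudakov~\cite{Fox17}, who credit an earlier observation of Alon. Theorem~\ref{thm:simplex} extends that threshold to every fixed integer rate, all systematic codes and all ways of splitting requests. Graphs have also been used to build batch codes~\cite{Rawat16}, and Ruzsa--Szemer\'edi graphs to build coded caching schemes~\cite{Shanmugam17}. Our converse starts from the sequential decoding argument behind bounds on codes with locality~\cite{Katz00,Gopalan12,Tamo14}. For $t-1$ disjoint repair groups of size about $K/(t-1)$, the bound of~\cite{Tamo14} gives redundancy of order $t\log t$. We reach the square, with no assumption on the groups, by a weighting argument in the spirit of Motzkin and Straus~\cite{Motzkin65}.

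{\it Organization:}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:examples} compares several codes at rate $3$. Section~\ref{sec:outer} proves an outer bound for all systematic codes. Section~\ref{sec:simplex} constructs codes that meet it for simplex-shaped regions, and shows that $K^{O(\log\log K)}$ segments nearly suffice for fixed $t$. Section~\ref{sec:several} treats several hot files.

\section{Problem Formulation}
\label{sec:model}

Each of the files $f_1,\dots,f_K$ consists of $h$ \emph{segments}. A segment is a symbol of a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. Each of $N$ nodes stores one symbol of $\Sigma$, which may be any function of the $Kh$ segments. Codes are \emph{systematic}: every segment is stored uncoded on a designated node. We identify a segment with this node, and write $V$ for the set of segments. The other nodes, including any replicas, are \emph{parity nodes}. The \emph{redundancy} is
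\[
\rho=\frac{N-Kh}{h}.
\]
In an \emph{XOR code}, segments are bit strings and every parity is the XOR of some of them.

A \emph{repair group} of a segment $v$ is a set of nodes that does not contain $v$ and whose contents determine $v$. Every segment of $f_i$ is requested at rate $\lambda_i$. A request is sent either to the systematic node or to all nodes of one repair group. All nodes have the same service rate, which we normalize to $1$.

\begin{defn}[Service Capacity Region]
\label{def:region}
The region $\cS$ of a code consists of the vectors $\lambda\in\mathbb R_{\ge0}^K$ that admit an allocation. An allocation is a choice of rates $\sigma_v\ge0$ and $a_v(R)\ge0$, for all $v\in V$ and all repair groups $R$ of $v$, such that
\begin{align*}
\sigma_v+\sum_Ra_v(R)&=\lambda_i &&\text{for every segment $v$ of $f_i$},\\
\sigma_u+\sum_{v\in V}\sum_{R\ni u}a_v(R)&\le1 &&\text{for every node $u$}.
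\end{align*}
Here $\sigma_u=0$ if $u$ is a parity node.
\end{defn}

The region is convex, is closed under decreasing coordinates, and contains $\mathbf 1=(1,\dots,1)$. For $h=1$ it is the region of~\cite{Aktas17}. In general it is the region of~\cite{Aktas17} for $Kh$ objects, restricted to demands that are constant on each file. In particular, nodes do not pool their service rates, and different requests do not share reads.

\begin{defn}[Minimum Redundancy]
For $\cD\subseteq\mathbb R_{\ge0}^K$, let $\rho^*(\cD)$ be the infimum of $\rho$ over all $h$, all alphabets and all systematic codes with $\cD\subseteq\cS$.
\end{defn}

We often take several \emph{instances} of a code. This means that the files are cut into equal parts, and the code is applied to the first parts, to the second parts, and so on, on disjoint sets of nodes. The redundancy is unchanged, and any allocation can be repeated in each instance. We write $e_i$ for the $i$th unit vector and $[m]=\{1,\dots,m\}$.

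\section{Examples of Codes for One Hot File}
\label{sec:examples}

In this section we require $3e_i\in\cS$ for all $i$. By convexity, this is the same as serving all demands of total rate at most $3$.

\subsection{Repetition, MDS and Hybrid Coding}
Replication needs $\rho=2K$. Now take a systematic MDS code with $h=1$ and add replicas. If $\rho<K$, some file has no replica. Each of its repair groups has at least $K$ nodes, so its rate is at most $1+(N-1)/K<3$. Hence these codes need $\rho\ge K$.

\subsection{Hamming Coding}
A systematic binary Hamming code serves each of $K=2^\rho-1-\rho$ files at rate $3$~\cite{Ly25b,Choudhary25}. Logarithmic growth cannot be avoided when $h=1$; see Remark~\ref{rem:log}.

\subsection{Coding Across Segments}
Let $K\ge2$, and place a parity node at each vertex of the cube $\{0,1\}^K$. The segments of $f_i$ are the edges $\{z,z+e_i\}$ for which $z$ has even weight and $z_i=0$. Each vertex stores the XOR of the segments incident to it. Then $h=2^{K-2}$ and $\rho=4$.

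A segment has one repair group at each endpoint, formed by that vertex and the other segments incident to it. The edges of $f_i$ are disjoint, and every segment of another file meets exactly one of them. Hence all $2h$ repair groups of the segments of $f_i$ are disjoint, and $3e_i\in\cS$. This is a standard example of a Ruzsa--Szemer\'edi graph~\cite[Prop.~3.1]{Fox17}.

\section{Arbitrary Systematic Coded Systems}
\label{sec:outer}

Fix a systematic code with redundancy $\rho$. We bound its region by finding many segments that can be erased together and then recovered one after another.

\subsection{Chains of Repair Groups}

The first lemma extends the systematic-first rule, used for MDS codes in~\cite{Aktas17,Ly25a}, to all systematic codes.

\begin{lem}
\label{lem:first}
Every $\lambda\in\cS$ has an allocation in which $\sigma_v=\min(\lambda_i,1)$ for all segments $v$ of all files $f_i$.
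\end{lem}
\begin{proof}
Choose an allocation that maximizes $\sum_v\sigma_v$, and suppose that $\sigma_v<\min(\lambda_i,1)$. Then $a_v(R')>0$ for some $R'$. Node $v$ is saturated, since otherwise we could move rate from $R'$ to $v$. So some other segment $u$ uses a repair group $R\ni v$.

Move a small rate of $v$ from $R'$ to node $v$. Move the same rate of $u$ from $R$ to $(R\setminus\{v\})\cup R'$, which determines $u$. If this set contains $u$, use node $u$ alone. No load increases, but $\sum_v\sigma_v$ does, a contradiction.
\end{proof}

A \emph{chain} is a sequence $(v_1,R_1),\dots,(v_J,R_J)$ in which $R_j$ is a repair group of the segment $v_j$, and $v_j\notin R_i\cup\{v_i\}$ whenever $i<j$.

\begin{lem}
\label{lem:chain}
Every chain has length at most $\rho h$. Moreover, every $\lambda\in\cS$ has at most $\rho$ coordinates greater than $1$.
\end{lem}
\begin{proof}
Erase the nodes $v_1,\dots,v_J$. The group $R_i$ contains no $v_j$ with $j\ge i$, so the erased segments can be recovered in order. Thus $N-J$ symbols determine all $Kh$ segments, and $N-J\ge Kh$.

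For the second claim, use the allocation of Lemma~\ref{lem:first}. Every segment with demand above $1$ saturates its own node and uses some repair group. No group in use contains such a segment. These segments therefore form a chain in any order.
\end{proof}

\begin{rem}
\label{rem:log}
Suppose that $3e_i\in\cS$ for all $i$. Each segment $v$ then has repair groups of total rate $2$ that load each node by at most $1$. For any $U\subseteq V$ containing $v$, one of them contains at most half of $U\setminus\{v\}$. Deleting $v$ and this group from $U$ at worst halves $|U|+1$. Repeating from $U=V$ gives a chain of length at least $\log_2(Kh+1)$. So $\rho$ is unbounded in $K$ for every fixed $h$.
\end{rem}

\subsection{Finding Long Chains}

A careless chain may delete whole regions of the code and stop early. We prevent this by keeping weights on the remaining segments and optimizing them after every step.

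Fix $T>0$ and $0<\gamma\le1$. A \emph{packing} at $v$ assigns numbers $a(R)\ge0$ to the repair groups of $v$ so that
\[
\sum_Ra(R)\le T,\qquad \sum_{R\ni u}a(R)\le1\quad\text{for all }u\in V.
\]
The packings at $v$ form a polytope $\cA_v$ that contains $0$. For weights $w\in\mathbb R_{\ge0}^V$ and a set of nodes $R$, write $w(R)=\sum_{u\in R\cap V}w_u$. For $\theta>0$, define
\begin{align*}
\beta(v,R,\theta;w)&=1-\theta w(R)-(\theta w_v)^\gamma,\\
g_v(\theta;w)&=\max_{a\in\cA_v}\sum_Ra(R)\,\beta(v,R,\theta;w).
\end{align*}
One can view $g_v\ge0$ as the profit from serving $v$ when node $u$ charges the price $\theta w_u$. The last term of $\beta$ discourages the weight from concentrating on a few segments.

\begin{lem}
\label{lem:potential}
For all $w\in\mathbb R_{\ge0}^V$,
\[
2\sum_{v:\,w_v>0}w_v\int_0^\infty g_v(\theta;w)\,d\theta\le(1+2\gamma T)\,\rho h.
\]
\end{lem}
\begin{proof}
Fix $0<\theta_0<\theta_1$. By monotone convergence, it is enough to prove the bound for
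\[
\Phi(w)=2\sum_vw_v\int_{\theta_0}^{\theta_1}g_v(\theta;w)\,d\theta.
\]
For $U\subseteq V$, let $\Psi(U)$ be the maximum of $\Phi$ over the weights supported in $U$. This maximum exists. Indeed, $\Phi$ is continuous, and if $w_v\ge1/\theta_0$, then $g_v$ vanishes on $[\theta_0,\theta_1]$ and resetting $w_v$ to $0$ does not decrease $\Phi$.

We claim that if $\Psi(U)>0$, then some $v_*\in U$ has a repair group $R_*$ with
\begin{equation}
\label{eq:step}
\Psi\big(U\setminus(R_*\cup\{v_*\})\big)\ge\Psi(U)-(1+2\gamma T).
\end{equation}
Apply the claim repeatedly, starting from $U=V$, until $\Psi(U)=0$. This gives a chain of length at least $\Psi(V)/(1+2\gamma T)$, and Lemma~\ref{lem:chain} completes the proof.

To prove the claim, let $w$ attain $\Psi(U)$. Consider the $\theta\in[\theta_0,\theta_1]$ for which $\beta(v,R,\theta;w)\ge0$ for some $v$ with $w_v>0$ and some repair group $R$ of $v$. They form a nonempty closed set. Let $\theta_*$ be its largest element, let $(v_*,R_*)$ be a corresponding pair, and put $A=(R_*\cap V)\cup\{v_*\}$. Since $\beta\ge0$ for this pair, we have $\theta_*w_{v_*}\le1$, and hence $\theta_*w_{v_*}\le(\theta_*w_{v_*})^\gamma$. Using $\beta\ge0$ again,
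\begin{equation}
\label{eq:light}
\theta_*\,w(A)\le1.
\end{equation}

For $w_v>0$ and $\theta_*<\theta\le\theta_1$, we have $g_v(\theta;w)=0$. For $w_v>0$ and $\theta_0\le\theta\le\theta_*$, let $a_{v,\theta}$ be the first vertex of $\cA_v$, in some fixed order, that attains $g_v(\theta;w)$. This choice is measurable in $\theta$. An optimal packing gives no mass to a group with $\beta<0$. In particular, $a_{v,\theta}=0$ unless $\theta w_v\le1$.

For $x\ge0$, let $w^x$ be obtained from $w$ by multiplying the entries in $A$ by $x$. Keep the packings fixed and set
\[
F(x)=2\sum_{v:\,w_v>0}w^x_v\int_{\theta_0}^{\theta_*}\sum_Ra_{v,\theta}(R)\,\beta(v,R,\theta;w^x)\,d\theta.
\]
Then $F(x)\le\Phi(w^x)\le\Psi(U)=F(1)$ for all $x\ge0$, so $F'(1)=0$. Expanding gives $F(x)=c_0+c_1x-c_2x^2-c_3x^{1+\gamma}$. With the sums restricted to segments of positive weight, the packing constraints and~\eqref{eq:light} give
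\begin{align*}
c_2&=2\sum_{v,u\in A}w_vw_u\int_{\theta_0}^{\theta_*}\theta\sum_{R\ni u}a_{v,\theta}(R)\,d\theta\le\theta_*^2\,w(A)^2\le1,\\
c_3&=2\sum_{v\in A}w_v\int_{\theta_0}^{\theta_*}(\theta w_v)^\gamma\sum_Ra_{v,\theta}(R)\,d\theta\le2T\theta_*\,w(A)\le2T.
\end{align*}
From $F'(1)=0$ we get $c_1=2c_2+(1+\gamma)c_3$. Therefore
\[
F(1)-F(0)=c_2+\gamma c_3\le1+2\gamma T.
\]
Since $F(0)\le\Phi(w^0)\le\Psi(U\setminus A)$, this proves~\eqref{eq:step}.
\end{proof}

\subsection{Outer Bound on the Capacity Region}

The next lemma evaluates the integral in Lemma~\ref{lem:potential} from a collection of allocations.

\begin{lem}
\label{lem:envelope}
Let $(\tau,c)$ be a random pair with finitely many values. Suppose that $\tau\ge0$, $\E\tau>0$, and $c\ge\eta\tau$ for a constant $\eta>0$. If a measurable function $g$ satisfies $g(\theta)\ge\max(0,\tau-\theta c)$ for all $\theta>0$ and all values of the pair, then
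\[
2\int_0^\infty g(\theta)\,d\theta\ge\frac1{\E c}\Big(\int_0^\infty\sqrt{\Pr(\tau>x)}\,dx\Big)^2.
\]
\end{lem}
\begin{proof}
Let $\varphi$ be the lower convex envelope, on $I=[0,\max\tau]$, of the origin and the points $(\tau,c)$. It is piecewise linear, $\varphi(0)=0$, and its slope is nondecreasing and at least $\eta$. The maximum of $x-\theta\varphi(x)$ is attained at a vertex of the envelope. Hence
\[
g(\theta)\ge\max_{x\in I}\big(x-\theta\varphi(x)\big)=\int_I\big(1-\theta\varphi'(x)\big)^+dx,
\]
where $y^+=\max(y,0)$. Integrating over $\theta$ gives $2\int_0^\infty g\ge\int_Idx/\varphi'(x)$. We also have $\E c\ge\E\varphi(\tau)=\int_I\varphi'(x)\Pr(\tau>x)\,dx$. Multiply these two inequalities and apply Cauchy--Schwarz.
\end{proof}

\begin{thm}[Outer Bound]
\label{thm:outer}
Consider a systematic code with redundancy $\rho$, and let $0\le b<1$. Let $\lambda$ be a random vector that takes finitely many values in $\cS$ and has all coordinates at least $b$. Put
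\[
\tau_i=\frac{(\lambda_i-1)^+}{1-b},\qquad \alpha_i=\int_0^\infty\sqrt{\Pr(\tau_i>x)}\,dx.
\]
Suppose that $\tau_i\le T$ and $\E\tau_i\le\delta$ for all $i$, where $T\ge1$ and $0<\delta<1$. Then for all $0<\gamma\le1$,
\begin{equation}
\label{eq:outer}
\rho\ge\frac{1-3\delta^\gamma}{1+2\gamma T}\sum_{i=1}^K\alpha_i^2.
\end{equation}
In particular,
\begin{equation}
\label{eq:outer2}
\rho\ge\bigg(1-4\sqrt{\frac{T}{\ln(1/\delta)}}\bigg)\sum_{i=1}^K\alpha_i^2.
\end{equation}
\end{thm}
\begin{proof}
Put $\kappa=\delta^\gamma$. We may assume that $\kappa<1/3$ and that some $\alpha_i$ is positive. Give each segment $v$ of $f_i$ the weight $w_v=\alpha_i^2$, so that $w(V)=h\sum_i\alpha_i^2$.

For each value of $\lambda$, take the allocation of Lemma~\ref{lem:first} and divide the rates of the repair groups by $1-b$. Each systematic node spends at least $b$ on its own segment. We therefore obtain random packings $a_v\in\cA_v$ of total mass $\tau_i$ that satisfy
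\begin{equation}
\label{eq:joint}
\sum_v\sum_{R\ni u}a_v(R)\le1\qquad\text{for all }u\in V.
\end{equation}

For $y\ge0$ we have $y^\gamma=\kappa(y/\delta)^\gamma\le\kappa+\kappa y/\delta$. Taking $y=\theta w_v$ shows that, for every value of $\lambda$,
\[
g_v(\theta;w)\ge(1-\kappa)\tau_i-\theta c_v,\qquad\text{where }\ c_v=\sum_Ra_v(R)\,w(R)+\frac{\kappa w_v\tau_i}{\delta}.
\]
By~\eqref{eq:joint} and $\E\tau_i\le\delta$, we have $\sum_v\E c_v\le(1+\kappa)w(V)$. If $w_v>0$, Lemma~\ref{lem:envelope} applied to the pair $((1-\kappa)\tau_i,c_v)$ gives
\[
2\int_0^\infty g_v(\theta;w)\,d\theta\ge\frac{(1-\kappa)^2w_v}{\E c_v}.
\]
Lemma~\ref{lem:potential} and Cauchy--Schwarz now yield
\[
(1+2\gamma T)\rho h\ge(1-\kappa)^2\sum_{v:\,w_v>0}\frac{w_v^2}{\E c_v}\ge\frac{(1-\kappa)^2}{1+\kappa}\,w(V)\ge(1-3\kappa)\,w(V).
\]
This is~\eqref{eq:outer}.

For~\eqref{eq:outer2}, let $\xi=\sqrt{T/\ln(1/\delta)}$. We may assume $\xi<1/4$. Take $\gamma=\xi/T$. Then $\delta^\gamma=e^{-1/\xi}\le\xi/e$, so the factor in~\eqref{eq:outer} is at least $1-3\xi/e-2\xi\ge1-4\xi$.
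\end{proof}

\section{Simplex-Shaped Capacity Regions}
\label{sec:simplex}

For $0\le b<1$, define
\[
\Delta(t,b)=\Big\{\lambda\in\mathbb R_{\ge0}^K:\ \sum_{i=1}^K(\lambda_i-b)^+\le(1-b)t\Big\}.
\]
The set $\Delta(t,0)$ is the simplex $\sum_i\lambda_i\le t$. For $b>0$, every file may carry a base load $b$, and the simplex is scaled to the capacity that is left.

\subsection{Grid Codes}

We describe the construction in the generality needed in Section~\ref{sec:several}. As in zigzag codes~\cite{Tamo13}, the index of a segment has one coordinate for each column of data.

\begin{defn}[Grid Code]
Let $m_1,\dots,m_d$ be positive integers with $\sum_k1/m_k\le1$. Let $\Omega$ be a set whose size is their least common multiple. Choose disjoint subsets $\Omega_k\subseteq\Omega$ of size $|\Omega|/m_k$, and bijections $\pi_k:\Omega\to\Omega_k\times[m_k]$. The grid code with $M$ columns and list $(m_1,\dots,m_d)$ is the following XOR code.
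\begin{itemize}
\item Column $j\in[M]$ consists of the segments $(j,z)$ with $z\in\Omega^M$.
\item The parity nodes of type $k\in[d]$ are the triples $(k,y,c)$ with $y\in\Omega^M$ and $c\in[m_k]$.
\item For each $k$, segment $(j,z)$ is included in the parity $(k,y,c)$ for which $y$ agrees with $z$ outside coordinate $j$ and $(y_j,c)=\pi_k(z_j)$.
\end{itemize}
The $k$th repair group of a segment consists of its parity of type $k$ and the other segments included in that parity.
\end{defn}

The parities occupy as much space as $\sum_km_k$ columns. Since $\pi_k$ is a bijection, a parity includes at most one segment from each column.

Suppose that each column $j$ is given a \emph{level} $\ell_j\in\{0,\dots,d\}$. Column $j$ is \emph{on} at $z\in\Omega^M$ if $z_j\in\Omega_1\cup\dots\cup\Omega_{\ell_j}$. A segment $(j,z)$ is \emph{clear} if no column other than $j$ is on at $z$.

\begin{lem}
\label{lem:grid}
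For every clear segment $(j,z)$, select its first $\ell_j$ repair groups. All selected groups are pairwise disjoint.
\end{lem}
\begin{proof}
Consider the $k$th group of a clear segment $(j,z)$, where $k\le\ell_j$, and let $(k,y,c)$ be its parity. We show that any node of this group determines $j$, $k$ and $z$.

The vector $y$ agrees with $z$ outside coordinate $j$, and $y_j\in\Omega_k$. So $j$ is the only column that is on at $y$. Thus the parity node determines $k$ and $j$, and then also its unique segment in column $j$.

Now let $(i,x)$ be a segment in the group, so that $i\ne j$. The vector $x$ agrees with $y$ outside coordinate $i$. So $j$ is the only column other than $i$ that is on at $x$, which determines $j$. Next, $x_j=y_j\in\Omega_k$ determines $k$. Finally, $(i,x)$ is included in just one parity of type $k$, and this parity determines $z$.
\end{proof}

\subsection{Grid Codes Meet the Outer Bound}

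\begin{thm}
\label{thm:simplex}
For integers $2\le t\le K$ and all $0\le b<1$,
\[
\bigg(1-4\sqrt{\frac{t-1}{\ln(K/(t-1))}}\bigg)(t-1)^2\ \le\ \rho^*\big(\Delta(t,b)\big)\ \le\ (t-1)^2.
\]
The upper bound holds for every $K$, and one XOR code with $h=(t-1)^K$ achieves it for all $b$. In particular, $\rho^*(\Delta(t,b))=(1-o(1))(t-1)^2$ when $K\to\infty$ and $t=o(\log K)$.
\end{thm}
\begin{proof}
Take the grid code whose columns are the $K$ files and whose list has $t-1$ entries, all equal to $t-1$. Its redundancy is $(t-1)^2$. Give column $i$ level $t-1$ and all other columns level $0$. Every segment of $f_i$ is then clear. By Lemma~\ref{lem:grid}, each can use its own node and its $t-1$ repair groups at rate $1$. So $te_i\in\cS$ for all $i$.

By convexity, $b\mathbf 1+(1-b)y\in\cS$ for every $y\ge0$ with $\sum_iy_i\le t$. Each vector in $\Delta(t,b)$ is coordinatewise at most such a vector. This proves the upper bound.

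For the lower bound, let $\lambda=b\mathbf 1+(1-b)te_I$, with $I$ uniform in $[K]$. In Theorem~\ref{thm:outer}, $\tau_i$ equals $t-1$ with probability $1/K$ and equals $0$ otherwise. Hence $\alpha_i^2=(t-1)^2/K$. Apply~\eqref{eq:outer2} with $T=t-1$ and $\delta=(t-1)/K$.
\end{proof}

\begin{rem}
The quadratic law needs some bound on $t$ in terms of $K$. The Simplex code serves total rate $t=2^{K-1}$ with fewer than $2t$ nodes~\cite{Aktas17}.
\end{rem}

\subsection{Using Fewer Segments}

A small increase in redundancy removes the exponential number of segments. We follow the idea of Fischer et al.~\cite{Fischer02}, who obtained many induced matchings by replacing coordinate directions with nearly orthogonal vectors.

\begin{thm}
\label{thm:short}
Fix an integer $t\ge2$ and $0<\varepsilon<1$. There are XOR codes with $h=K^{O(\log\log K)}$ and $\rho\le(t-1)^2/(1-\varepsilon)$ whose regions contain $\Delta(t,b)$ for all $0\le b<1$.
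\end{thm}
\begin{proof}
Let $K\ge2$, and draw $K$ random words of length $W=\lceil4\varepsilon^{-2}\ln K\rceil$ over $q=\lceil2/\varepsilon\rceil$ letters. By Hoeffding's inequality, two words agree in more than $\varepsilon W$ places with probability at most $e^{-\varepsilon^2W/2}\le K^{-2}$. So for some choice, no two words do. Replacing letters by unit vectors gives $u_1,\dots,u_K\in\{0,1\}^{qW}$ with $\langle u_i,u_i\rangle=W$ and $\langle u_i,u_j\rangle\le\varepsilon W$ for $i\ne j$.

Put $d=t-1$, $L=\lceil(1-\varepsilon)W\rceil$ and $Z=(\mathbb Z/dW\mathbb Z)^{qW}$. Let $I=\{0,\dots,L-1\}$, viewed modulo $dW$. The segments of $f_i$ are the pairs $(i,z)$ with $z\in Z$ and $\langle z,u_i\rangle\in I$. The parities are the pairs $(k,y)$ with $0\le k<d$ and $y\in Z$. Include $(i,z)$ in the $d$ parities $(k,z+ku_i)$. Then
\[
h=\frac{L|Z|}{dW}=K^{O(\log\log K)},\qquad \rho=\frac{d|Z|}{h}\le\frac{d^2}{1-\varepsilon}.
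\]

A parity $(k,y)$ includes at most one segment of $f_i$, and it includes one exactly when $\langle y,u_i\rangle-kW\in I$. Suppose that a segment $(j,x)$ with $j\ne i$ lies in two such parities, of types $k<k'$. Subtracting the two conditions shows that
\[
(k'-k)\big(W-\langle u_i,u_j\rangle\big)
\]
is congruent modulo $dW$ to an integer of absolute value less than $L$. This is impossible, because the displayed integer lies between $L$ and $(d-1)W\le dW-L$.

So the $dh$ repair groups given by the parities of the segments of $f_i$ are disjoint, and $te_i\in\cS$. The convexity argument of Theorem~\ref{thm:simplex} finishes the proof.
\end{proof}

\section{Effect of Several Hot Files}
\label{sec:several}

Theorem~\ref{thm:simplex} serves $s$ files at an integer rate $t$ with redundancy $(st-1)^2$. We now show that order $st^2$ is enough, and we treat general patterns of unequal rates.

\begin{defn}
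Let $s\ge1$ and $t>1$. A nonempty set $\cD\subseteq\mathbb R_{\ge0}^K$ is $(s,t)$-skewed if every $\lambda\in\cD$ has at most $s$ coordinates in $(1,t]$, called hot, and has all other coordinates in $[0,1/2]$. It is symmetric if it is invariant under permuting the coordinates. With $n_x(\lambda)=|\{i:\lambda_i>x\}|$, define
\[
\Gamma(\cD)=\max\Big(\sum_{k=1}^\infty\sqrt{\E\,n_k(\lambda)}\Big)^2,
\]
where the maximum is over random vectors $\lambda$ with finitely many values in $\cD$.
\end{defn}

The maximum exists because the sequence $(n_k(\lambda))_{k\ge1}$ has only finitely many possible values.

\begin{thm}
\label{thm:general}
Let $\cD$ be $(s,t)$-skewed.
\begin{enumerate}
\item For every $K$, we have $\rho^*(\cD)\le1024\,\Gamma(\cD)$, even if only XOR codes are allowed.
\item If $\cD$ is symmetric and $K\ge se^{3t}$, then $\rho^*(\cD)\ge\Gamma(\cD)/9$.
\end{enumerate}
\end{thm}

We have not optimized the constants. Write $\Gamma=\Gamma(\cD)$. If $\Gamma=0$, no file is ever hot and no redundancy is needed, so we assume $\Gamma>0$.

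\subsection{Converse}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 2]
Consider a systematic code with $\cD\subseteq\cS$. Take a random vector that attains $\Gamma$, and permute its coordinates uniformly at random. In Theorem~\ref{thm:outer}, take $b=0$, $T=t$, $\delta=st/K$ and $\gamma=1/t$. Then $\Pr(\tau_i>x)=\E n_{1+x}(\lambda)/K$ and $\delta^\gamma\le t^{1/t}e^{-3}<1/12$. So~\eqref{eq:outer} gives
\[
2\sqrt\rho\ge\int_1^\infty\sqrt{\E n_x(\lambda)}\,dx\ge\sum_{k\ge2}\sqrt{\E n_k(\lambda)}.
\]
Lemma~\ref{lem:chain} gives $\sqrt\rho\ge\sqrt{\E n_1(\lambda)}$. Adding the two bounds yields $3\sqrt\rho\ge\sqrt\Gamma$.
\end{proof}

\subsection{Achievability}

When several columns of a grid code have positive levels, some of their segments are not clear. We add layers of grid codes, each of which serves most of the segments left by the earlier layers. A last layer serves the small remainder.

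Let $d$ be the largest integer $k$ such that $n_k(\lambda)>0$ for some $\lambda\in\cD$. We first decide how to divide the redundancy among the parity types.

\begin{lem}
\label{lem:dual}
There are positive rationals $x_1,\dots,x_d$, with sum arbitrarily close to $\Gamma$, such that
\begin{equation}
\label{eq:dual}
\sum_{k=1}^d\frac{n_k(\lambda)}{x_k}\le1\qquad\text{for all }\lambda\in\cD.
\end{equation}
\end{lem}
\begin{proof}
Let $\bar n$ maximize $\sum_k\sqrt{\bar n_k}$ over the convex hull of the vectors $(n_1(\lambda),\dots,n_d(\lambda))$, $\lambda\in\cD$. The hull contains a strictly positive vector, and the square root has infinite slope at $0$. So $\bar n$ is strictly positive. First-order optimality gives
\[
\sum_k\frac{n_k(\lambda)}{\sqrt{\bar n_k}}\le\sum_k\sqrt{\bar n_k}=\sqrt\Gamma.
\]
The numbers $\sqrt{\Gamma\bar n_k}$ therefore satisfy~\eqref{eq:dual} and sum to $\Gamma$. Round them up to nearby rationals.
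\end{proof}

Fix such numbers and put $X=\sum_kx_k$. Every systematic node will serve its own segment at rate $\min(\lambda_i,1/2)$. This takes care of the files that are not hot. For a hot file, let $r_i=\lceil\lambda_i\rceil-1\in[d]$. Exactly $n_k(\lambda)$ hot files have $r_i\ge k$. Each segment of a hot file has the \emph{residual demand}
\[
\lambda_i-\tfrac12\le\tfrac32r_i.
\]

Call an XOR code \emph{$(\varepsilon,\eta)$-good} if the following holds for every $\lambda\in\cD$. After setting aside at most a fraction $\varepsilon$ of the segments of each hot file, the residual demands of all other hot segments can be sent to repair groups with load at most $\eta$ on each node. The segments set aside are \emph{pending}, and they may depend on $\lambda$. The code without parities is $(1,0)$-good. A $(0,1/2)$-good code satisfies $\cD\subseteq\cS$.

\begin{lem}
\label{lem:layer}
Let $\varepsilon>0$ be rational and let $q\ge1$ be an integer. If there is an $(\varepsilon,\eta)$-good code with redundancy $\rho$, then there is an $(\varepsilon/8,\ \eta+3/(2q))$-good code with redundancy $\rho+8q^2\varepsilon X$.
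\end{lem}
\begin{proof}
Let $V$ be the set of segments of the given code. Choose an integer $M$ so that the numbers
\[
m_k=\frac{8q\varepsilon Mx_k}{K}
\]
are integers with $q\sum_k1/m_k\le1$. We use grid codes with $M$ columns whose list consists of $q$ entries $m_1$, then $q$ entries $m_2$, and so on. Let $H$ be their column length.

Take one such grid code for each tuple $(v_1,\dots,v_M)\in V^M$, and take $HM|V|^{M-1}$ instances of the given code. Fill column $j$ of the grid code for $(v_1,\dots,v_M)$ with $H$ instances of the segment $v_j$. Each $v\in V$ occurs $M|V|^{M-1}$ times among the tuples, so we can use every instance of every segment exactly once. Add the parities of all these grid codes. There are $q\sum_km_k/M$ new parities per segment, so the redundancy increases by $Kq\sum_km_k/M=8q^2\varepsilon X$.

Given $\lambda\in\cD$, repeat the old allocation in every instance. A column filled with instances of $v$ gets level $qr_i$ if $v$ is a pending segment of $f_i$, and level $0$ otherwise. Each clear segment in a column of positive level splits its residual demand equally among its first $qr_i$ repair groups. Each group receives at most $3/(2q)$. By Lemma~\ref{lem:grid}, no load increases by more than $3/(2q)$.

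It remains to count the segments that are still pending. Fix a pending $v\in V$ and choose one of its instances uniformly at random. Condition on its column $j$. The other $M-1$ entries of its tuple are independent and uniform in $V$, and its position $z$ is uniform and independent of them. A uniform element of $V$ is a pending segment of $f_i$ with probability at most $\varepsilon/K$. So any given column other than $j$ is on at $z$ with probability at most
\[
\sum_{i\text{ hot}}\frac{\varepsilon}{K}\sum_{k\le r_i}\frac q{m_k}=\frac1{8M}\sum_{k=1}^d\frac{n_k(\lambda)}{x_k}\le\frac1{8M}.
\]
By the union bound, at most one eighth of the instances of $v$ are not clear.
\end{proof}

The last layer uses a concentrator, which we obtain by the usual random choice~\cite{Pinsker73}.

\begin{lem}
\label{lem:finish}
Let $0<\varepsilon\le1/16$. If there is an $(\varepsilon,\eta)$-good code with redundancy $\rho$, then there is a $(0,\eta+1/8)$-good code with redundancy at most $\rho+8K(36d)^2\sqrt\varepsilon$.
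\end{lem}
\begin{proof}
Let $V$ be the set of segments and put $n=|V|$. After taking instances, we may assume $4\sqrt\varepsilon\,n\ge1$. Create $B=\lceil4\sqrt\varepsilon\,n\rceil\le8\sqrt\varepsilon\,n$ boxes. Let each $v\in V$ choose three boxes, independently and uniformly with replacement. The probability that, for some $1\le j\le\varepsilon n$, some $j$ segments make all their choices within $j$ boxes is at most
\[
\sum_{1\le j\le\varepsilon n}\binom nj\binom Bj\Big(\frac jB\Big)^{3j}\le\sum_{1\le j\le\varepsilon n}\Big(\frac{e^2nj}{B^2}\Big)^j\le\sum_{j\ge1}\Big(\frac{e^2}{16}\Big)^j<1.
\]
Fix choices for which this does not happen. By Hall's theorem, any set of at most $\varepsilon n$ segments can be matched to distinct boxes that they chose.

Put $d'=36d$. Give each box a grid code with columns indexed by $V$ and with a list of $d'$ entries, all equal to $d'$. Let $H$ be its column length, and take $H$ instances of the given code. In the grid code of a box, fill column $v$ with the $H$ instances of $v$ if $v$ chose that box. Otherwise fill it with zeros, which are neither stored nor read. Adding all the parities increases the redundancy by $KB(d')^2/n\le8K(d')^2\sqrt\varepsilon$.

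Given $\lambda\in\cD$, repeat the old allocation in every instance, and match the pending elements of $V$ to distinct boxes. In the box matched to $v$, give column $v$ level $d'$ and all other columns level $0$. Every instance of $v$ is then clear. It splits its residual demand, which is at most $3d/2$, equally among its $d'$ repair groups. By Lemma~\ref{lem:grid}, each box adds at most $1/24$ to any load. A node takes part in at most three boxes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 1]
Start from the code without parities, and let $L\ge2$. For $j=1,\dots,L$, apply Lemma~\ref{lem:layer} with $\varepsilon=8^{1-j}$ and $q=2^{j+2}$. The loads add up to less than $\sum_{j\ge1}3\cdot2^{-j-3}=3/8$. So we obtain an $(8^{-L},3/8)$-good code with redundancy
\[
\sum_{j=1}^L8\cdot4^{j+2}\cdot8^{1-j}X=1024X\sum_{j=1}^L2^{-j}<1024X.
\]
Lemma~\ref{lem:finish} turns it into a $(0,1/2)$-good code, at an extra cost that tends to $0$ as $L\to\infty$. Hence $\rho^*(\cD)\le1024X$. Finally, let $X\to\Gamma$ by Lemma~\ref{lem:dual}.
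\end{proof}

\subsection{Comparison of Demand Patterns}

In the following examples, the hot files may be any of the $K$ files, the other files have rate at most $1/2$, and $K\ge se^{3t}$. By Theorem~\ref{thm:general}, $\rho^*=\Theta(\Gamma)$ in each case.

{\it Equal rates:} If $s$ files have rate $t\ge2$, then $\Gamma=s(\lceil t\rceil-1)^2$. The cost is linear in the number of hot files and quadratic in their rate.

{\it Zipf rates:} Fix $\zeta>0$, and let $t\ge2$. Let the hot rates be those numbers $tj^{-\zeta}$, $j=1,2,\dots$, that exceed $1$. For $k<t$, the count $n_k$ is within a factor $2$ of $(t/k)^{1/\zeta}$. Summing the square roots gives
\[
\rho^*=\begin{cases}\Theta_\zeta(t^{1/\zeta})&\text{if }\zeta<1/2,\\ \Theta(t^2\log^2t)&\text{if }\zeta=1/2,\\ \Theta_\zeta(t^2)&\text{if }\zeta>1/2.\end{cases}
\]
Below the exponent $1/2$, the number of hot files sets the cost. Above it, the hottest file does.

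{\it Unknown shape:} For $j=1,\dots,L$, let $\cD_j$ consist of the demands with $4^{L-j}$ files at rate $2^j+1$. Each set has $\Gamma(\cD_j)=4^L$. If $j$ is chosen uniformly, then $\E n_k\ge4^{L-j}/L$ for $2^{j-1}<k\le2^j$. Hence $\Gamma(\bigcup_j\cD_j)\ge L4^L/4$. So in large libraries, no single systematic code serves all these shapes with redundancy within an absolute constant factor of what each needs separately.

\section{Concluding Remarks}
\label{sec:conclusion}

For segmented content, the redundancy needed to absorb a given surge stays bounded as the library grows. In large libraries it grows quadratically with the height of the surge, and nonlinear systematic codes do not avoid this. We found the limiting constant for simplex-shaped regions with integer total rate, and the order of growth for all symmetric skewed demand sets with $K\ge se^{3t}$.

Several questions remain. The codes of Section~\ref{sec:several} gain an exponential in the number of segments with each layer, so they establish a limit and are not practical designs. Even for one hot file, we do not know whether polynomially many segments allow bounded redundancy. For graph codes at rate $3$, this is a question on induced matchings raised in~\cite{Fox17}. We also do not know the exact constant for several hot files, or the order of the redundancy when $t$ lies far above $\log K$ and far below $K$. Finally, our lower bounds assume a systematic code, and it would be useful to remove this assumption.

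\begin{thebibliography}{99}

\bibitem{Aktas17}
M.~Akta\c{s}, S.~E. Anderson, A.~Johnston, G.~Joshi, S.~Kadhe, G.~L. Matthews, C.~Mayer, and E.~Soljanin, ``On the service capacity region of accessing erasure coded content,'' in \emph{Proc. Allerton Conf.}, 2017, arXiv:1710.03376.

\bibitem{Aktas21}
M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, and E.~Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, 2021.

\bibitem{Kazemi20}
F.~Kazemi, S.~Kurz, E.~Soljanin, and A.~Sprintson, ``Efficient storage schemes for desired service rate regions,'' arXiv:2010.12614, 2020.

\bibitem{Kilic24}
A.~B. K{\i}l{\i}\c{c}, A.~Ravagnani, and E.~Soljanin, ``On the parameters of codes for data access,'' in \emph{Proc. IEEE ISIT}, 2024.

\bibitem{Ishai04}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Batch codes and their applications,'' in \emph{Proc. ACM STOC}, 2004.

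\bibitem{Fazeli15}
A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Codes for distributed PIR with low storage overhead,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{Rao16}
S.~Rao and A.~Vardy, ``Lower bound on the redundancy of PIR codes,'' arXiv:1605.01869, 2016.

\bibitem{Ly25b}
H.~Ly and E.~Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' arXiv:2506.16983, 2025.

\bibitem{Choudhary25}
P.~Choudhary and M.~Bhaintwal, ``The service rate region of Hamming codes,'' arXiv:2509.22898, 2025.

\bibitem{Ruzsa78}
I.~Z. Ruzsa and E.~Szemer\'edi, ``Triple systems with no six points carrying three triangles,'' in \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai, vol.~18, 1978.

\bibitem{Fox17}
J.~Fox, H.~Huang, and B.~Sudakov, ``On graphs decomposable into induced matchings of linear sizes,'' \emph{Bull. London Math. Soc.}, vol.~49, 2017, arXiv:1512.07852.

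\bibitem{Rawat16}
A.~S. Rawat, Z.~Song, A.~G. Dimakis, and A.~G\'al, ``Batch codes through dense graphs without short cycles,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.

\bibitem{Shanmugam17}
K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{Katz00}
J.~Katz and L.~Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. ACM STOC}, 2000.

\bibitem{Gopalan12}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.

\bibitem{Tamo14}
I.~Tamo and A.~Barg, ``Bounds on locally recoverable codes with multiple recovering sets,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{Motzkin65}
T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, 1965.

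\bibitem{Ly25a}
H.~Ly and E.~Soljanin, ``Service rate regions of MDS codes \& fractional matchings in quasi-uniform hypergraphs,'' arXiv:2504.17244, 2025.

\bibitem{Tamo13}
I.~Tamo, Z.~Wang, and J.~Bruck, ``Zigzag codes: MDS array codes with optimal rebuilding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{Fischer02}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky, ``Monotonicity testing over general poset domains,'' in \emph{Proc. ACM STOC}, 2002.

\bibitem{Pinsker73}
M.~S. Pinsker, ``On the complexity of a concentrator,'' in \emph{Proc. 7th Int. Teletraffic Congress}, 1973.

\end{thebibliography}

\end{document}
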